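# A sharp logarithmic threshold for the multipliers of a relaxed Halpern algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of He, Zhao and Luo projects a point of a Hilbert space onto an intersection of $m$ convex level sets by using half-spaces in place of the sets. We ask how accurate these half-spaces must be for the rescaled projection steps to converge to a Lagrange multiplier. Let $m\ge2$, and let $\omega_n$ bound the relative error with which the half-spaces of the $n$th iteration measure the distances to the sets. Assume that a multiplier exists and that the parameters $\lambda_n$ decrease to zero with $\limsup(1/\lambda_{n+1}-1/\lambda_n)<2$. We prove that the rescaled steps converge strongly if
$$\omega_n=o\big(|\log\lambda_n|^{-(2-2/m)}\big).$$
For every $m\ge2$, an example in $\ell^2$ with $\lambda_n=1/(n+1)$ and suitably chosen subgradients shows that $o$ cannot be replaced by $O$.

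**MSC:** 47H09; 65J15; 90C25

**Keywords:** projection; half-space; Halpern iteration; Lagrange multiplier; strong convergence

## 1 Introduction

Let $H$ be a real Hilbert space, let $m\ge2$, and let $c_1,\dots,c_m:H\to\mathbb R$ be convex functions whose subdifferentials are nonempty and bounded on bounded sets. Suppose that the sets $C^i=\{x:c_i(x)\le0\}$ have a nonempty intersection $C$. Given $u\in H$, put $x^*=P_Cu$. The Lagrange multipliers of this projection problem form the possibly empty set
$$K=\Big\{(p_1,\dots,p_m):\ p_i\in N_{C^i}(x^*),\ \sum_{i=1}^m p_i=u-x^*\Big\},$$
where $N_{C^i}$ denotes the normal cone.

He, Zhao and Luo [1] combined Halpern's iteration [2] with Fukushima's half-space relaxation [3]. They proved that the scheme
$$y_0^n=x^n,\qquad y_i^n=P_{C_n^i}y_{i-1}^n\quad(1\le i\le m),\qquad x^{n+1}=\lambda_nu+(1-\lambda_n)y_m^n \tag{1.1}$$
converges strongly to $x^*$ if $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Here $C_n^i\supset C^i$ is obtained by linearizing $c_i$ at $y_{i-1}^n$. The scheme also produces, at no cost, the vectors
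$$p_i^n=\frac{y_{i-1}^n-y_i^n}{h_n},\qquad h_n=\frac{\lambda_n}{1-\lambda_n}. \tag{1.2}$$
They are normal to the half-spaces, and so they are natural estimates of a multiplier.

The iterates converge however poorly the half-spaces approximate the sets. We ask how good the approximation must be for the vectors (1.2) to converge too. We measure it by numbers $\omega_n\ge0$ such that
$$d(y_{i-1}^n,C^i)\le(1+\omega_n)\,d(y_{i-1}^n,C_n^i),\qquad 1\le i\le m. \tag{1.3}$$

The closest results known to us concern iterates or function values. Barros *et al.* [4] obtained $\|x^n-x^*\|=O(\sqrt{\lambda_n})$ for Halpern-type projection methods in finite dimensions under a linear error bound, and slower rates under Hölder error bounds. Reich and Zalas [5] obtained the rate $O(n^{-1/2})$ for cyclic projections onto subspaces when a multiplier exists. The last iterate of the subgradient method with standard step sizes loses a factor $\log n$ in function value; the upper bound is due to Shamir and Zhang [6] and the lower bound to Harvey *et al.* [7]. Cai and Diakonikolas [8] studied last iterates of incremental methods.

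We show that the answer to our question involves a power of the logarithm that depends on the number of sets:
$$\gamma=2-\frac2m.$$
Suppose that $K\ne\emptyset$ and that
$$(\lambda_n)\text{ is nonincreasing},\qquad\lambda_n\to0,\qquad\limsup_{n\to\infty}\Big(\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\Big)<2. \tag{1.4}$$
The last condition is the one used in [4]. If $\omega_n\to0$, then $\|x^n-x^*\|=o(\sqrt{\lambda_n})$, without any error bound for the intersection. If $\omega_n|\log\lambda_n|^\gamma\to0$, then $(p_1^n,\dots,p_m^n)$ converges strongly to a multiplier. Boundedness of $\omega_n|\log\lambda_n|^\gamma$ does not suffice in infinite dimensions. Thus the critical exponent is $1$ for two sets, $4/3$ for three and $3/2$ for four.

Section 2 collects the lemmas. Section 3 proves the convergence theorem and gives conditions on the functions $c_i$ under which it applies. Section 4 constructs the counterexample.

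## 2 Preliminaries

We translate the problem so that $x^*=0$. In this section, constants implied by $\lesssim$ and $O(\cdot)$ depend only on $m$.

**Lemma 2.1** ([1, Theorem 3.4]) *If $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$, then the iterates of Algorithm 3.1 below converge strongly to $P_Cu$, for any choice of subgradients.*

On $H^{m+1}$ define
$$Sp=\sum_{i=1}^{m+1}p_i,\qquad(Lp)_i=\sum_{j\le i}p_j,\qquad\varphi(y)=\sum_{i=1}^m\iota_{C^i}(y_i)+\tfrac12\|y_{m+1}-u\|^2,$$
where $\iota$ denotes the indicator function. Then $S^*x=(x,\dots,x)$ and
$$2\langle Ld,d\rangle=\|d\|^2+\|Sd\|^2. \tag{2.1}$$
Consequently,
$$\|x-hSd\|^2=\|x\|^2-h^2\|d\|^2-2h\langle d,S^*x-hLd\rangle. \tag{2.2}$$

We append the entry $-u$ to every multiplier, so that $K=\partial\varphi(0)\cap\ker S$. By Stampacchia's theorem [9], the variational inequality for a bounded coercive linear operator on a nonempty closed convex set has exactly one solution. Hence, if $K\ne\emptyset$, there is a unique $\bar p\in K$ with
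$$\langle L\bar p,q-\bar p\rangle\ge0\qquad\text{for all }q\in K. \tag{2.3}$$
An operator of the same type as $L$ was used by Alwadani *et al.* [10] to describe cycles of projections.

A *sweep* $(x,p,y)$ with parameter $h>0$ is given by
$$y_0=x,\qquad y_i=P_{D_i}y_{i-1}\quad(1\le i\le m),\qquad y_{m+1}=x^+=\frac{y_m+hu}{1+h},$$
where the sets $D_i\supset C^i$ are closed and convex, and by $p_i=(y_{i-1}-y_i)/h$ for $1\le i\le m+1$. With $y=(y_1,\dots,y_{m+1})$ we have
$$y=S^*x-hLp,\qquad x^+=x-hSp,\qquad p_{m+1}=x^+-u,$$
and
$$\langle p_i,y_i-z\rangle\ge0\qquad(z\in C^i,\ i\le m). \tag{2.4}$$
The sweep has *accuracy* $\omega$ if $d(y_{i-1},C^i)\le(1+\omega)h\|p_i\|$ for $i\le m$. It is *exact* if all $D_i=C^i$, and in that case $p\in\partial\varphi(y)$.

**Lemma 2.2** *Let $(x,p,y)$ have parameter $h$ and accuracy $\omega\le1/48$. If $q\in\partial\varphi(w)$, then*
$$2\sum_{i\le m}\langle q_i,y_i-w_i\rangle\le h\big(\tfrac34\|p-q\|^2+12\omega\|q\|^2\big). \tag{2.5}$$
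*If $(z,q,w)$ is an exact sweep with the same parameter, then*
$$\|x^+-z^+\|^2+\tfrac14h^2\|p-q\|^2\le\|x-z\|^2+12\omega h^2\|q\|^2. \tag{2.6}$$

*Proof* Put $e_i=(y_i-P_{C^i}y_{i-1})/h$. Then $\langle p_i,e_i\rangle\ge0$ and $\|p_i+e_i\|\le(1+\omega)\|p_i\|$, so $2\langle p_i,e_i\rangle+\|e_i\|^2\le3\omega\|p_i\|^2$. Therefore
$$\frac2h\langle q_i,y_i-w_i\rangle\le2\langle q_i,e_i\rangle\le2\langle p_i,e_i\rangle+2\|e_i\|^2+\tfrac12\|p_i-q_i\|^2\le6\omega\|p_i\|^2+\tfrac12\|p_i-q_i\|^2.$$
Since $\|p\|^2\le2\|q\|^2+2\|p-q\|^2$, this gives (2.5). Apply (2.2) to $x-z$ and $p-q$, and use (2.4) and (2.5), to obtain (2.6). $\square$

For exact sweeps the map $x\mapsto x^+$ is a contraction. Its fixed point is Browder's approximant [11]. We call the corresponding sweep $(x_h,p_h,y_h)$ *stationary*. It satisfies $Sp_h=0$.

**Lemma 2.3** *Let $K\ne\emptyset$ and put $\varepsilon_h=-h^{-1}\sum_{i\le m}\langle\bar p_i,y_{h,i}\rangle\ge0$. As $h\to0$, we have $p_h\to\bar p$, $\|x_h\|^2=o(h)$ and $\varepsilon_h\to0$.*

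*Proof* By (2.4), $\langle p_h-\bar p,y_h\rangle\ge\|x_h\|^2+h\varepsilon_h$. Substituting $y_h=S^*x_h-hLp_h$ and using (2.1), we find
$$\tfrac12\|p_h-\bar p\|^2+\frac{\|x_h\|^2}{h}+\varepsilon_h\le-\langle L\bar p,p_h-\bar p\rangle.$$
Thus $p_h$ is bounded and $y_h\to0$. All weak cluster points of $p_h$ therefore lie in $K$. By (2.3), the upper limit of the right side is at most zero. $\square$

The next lemma is a discrete counterpart of Brezis's regularizing estimate for gradient flows [12].

**Lemma 2.4** *There is $A=A(m)\ge1$ with the following property. Let $k\ge1$, $kh\le1$, $h_0,\dots,h_k\in[h,2h]$ and $|h_{n+1}-h_n|\le8h^2$. Let $(z^n,q^n,w^n)$, $0\le n\le k$, be exact sweeps with parameters $h_n$ and $z^{n+1}=(z^n)^+$. Let $(\hat z,\hat q,\hat w)$ be an exact sweep with parameter $h_0$, and put*
$$\mathcal E=\frac{\|z^0-\hat z\|^2}{kh^2}+k\|S\hat q\|^2+(kh)^2\|\hat q\|^2.$$
*Then*
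$$\frac{\|z^k-\hat z\|^2}{kh^2}+k\|Sq^k\|^2+\|q^k-\hat q\|^2+\frac1k\sum_{n=0}^k\|q^n-\hat q\|^2\le A\mathcal E.$$

*Proof* Put $e^n=z^n-\hat z$, $d^n=q^n-\hat q$, $s^n=Sq^n$ and
$$b_n=\varphi(w^n)-\varphi(\hat w)-\langle\hat q,w^n-\hat w\rangle.$$
Convexity gives $0\le b_n\le\langle d^n,w^n-\hat w\rangle$. Moreover,
$$S^*e^n-h_nLd^n=w^n-\hat w+(h_n-h_0)L\hat q,\qquad e^n-h_nSd^n=e^{n+1}+h_nS\hat q.$$
By (2.2), Young's inequality and $\|a+b\|^2\ge\frac k{k+1}\|a\|^2-k\|b\|^2$,
$$\tfrac k{k+1}\|e^{n+1}\|^2+\tfrac12h^2\|d^n\|^2+2hb_n\le\|e^n\|^2+O(h^2\mathcal E).$$
Multiply by $(k/(k+1))^n\in[1/3,1]$, and sum up to $k-1$ and up to $k$. This gives
$$\frac{\|e^k\|^2}{h^2}+\sum_{n=0}^k\Big(\|d^n\|^2+\frac{b_n}h\Big)\lesssim k\mathcal E. \tag{2.7}$$

For $n<k$ put $\delta^n=q^{n+1}-q^n$ and $r^n=(h_{n+1}/h_n-1)Lq^{n+1}$. Then
$$w^{n+1}-w^n=-h_n(S^*s^n+L\delta^n+r^n), \tag{2.8}$$
and (2.7) yields $\sum_{n<k}(n+1)^2\|r^n\|^2\lesssim k\mathcal E$. Set
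$$U=\sum_{n=1}^kn\|s^n\|^2,\qquad V=\sum_{n<k}(n+1)^2\|\delta^n\|^2.$$
The monotonicity of $\partial\varphi$, together with (2.1) and (2.8), gives
$$\|s^{n+1}\|^2+\tfrac12\|\delta^n\|^2\le\|s^n\|^2+2\|r^n\|^2.$$
Multiply by $(n+1)^2$ and sum. Since $\|s^0\|^2\lesssim k\mathcal E$ by (2.7), we obtain
$$k^2\|s^k\|^2+V\lesssim U+k\mathcal E. \tag{2.9}$$

Next, $b_{n+1}-b_n\le\langle d^{n+1},w^{n+1}-w^n\rangle$. Insert (2.8), $s^n=s^{n+1}-S\delta^n$ and $Sd^{n+1}=s^{n+1}-S\hat q$ to get
$$\tfrac12\|s^{n+1}\|^2\le\frac{b_n-b_{n+1}}h+\|S\hat q\|^2+O\big(\|d^{n+1}\|(\|\delta^n\|+\|r^n\|)\big).$$
Multiply by $n+1$ and sum. By (2.7) and the Cauchy–Schwarz inequality, $U\lesssim k\mathcal E+\sqrt{k\mathcal EV}$. Hence (2.9) gives $k^2\|s^k\|^2+V\lesssim k\mathcal E$. Finally, the identity $kd^k=\sum_{n<k}(d^n+(n+1)\delta^n)$ gives $\|d^k\|^2\lesssim\mathcal E$. $\square$

The last lemma is the source of the exponent $\gamma$. Its proof uses the weights of discrete fractional integration (see [13]). Let
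$$Z=\{d\in H^{m+1}:d_{m+1}=0,\ Sd=0\}.$$

**Lemma 2.5** *Let $\varepsilon\ge0$, and let $\delta_0,\dots,\delta_{J-1}\in Z$ satisfy*
$$\sum_{j\le a\le b<j'}\langle\delta_a,L\delta_b\rangle\le\varepsilon(j'-j)\qquad(0\le j<j'\le J). \tag{2.10}$$
*Then $\|\sum_a\delta_a\|^2\le8m\varepsilon J^\gamma$.*

*Proof* Let $d\ne0$ lie in the complexification of $Z$, and ignore its last entry. Then $d=(I-W)Ld$, where $W$ is the cyclic shift of $m$ entries. The nonzero eigenvalues of the normal operator $I-W$ have arguments of modulus at most $\pi/2-\pi/m$. Together with (2.1), this gives
$$|\arg\langle d,Ld\rangle|\le\frac\pi2-\frac\pi m,\qquad|\langle d,Ld\rangle|\ge\tfrac12\|d\|^2. \tag{2.11}$$

Put $\beta=2/m$ and $r=1-1/J$, and write $(1-rz)^{-\beta}=\sum_{k\ge0}\psi_kz^k$. The sequence $(\psi_k)$ is convex and decreases to zero, and $\psi_0=1$. Hence $\psi_k=\sum_{l\ge1}\alpha_l(l-k)_+$ with $\alpha_l\ge0$ and $\sum l\alpha_l=1$. Intersect each interval of $l$ integers with $[0,J)$, apply (2.10), and sum with weight $\alpha_l$. We obtain
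$$\frac1{2\pi}\int_{-\pi}^{\pi}(1-re^{\mathrm i\theta})^{-\beta}\langle D,LD\rangle\,d\theta=\sum_{a\le b}\psi_{b-a}\langle\delta_a,L\delta_b\rangle\le\varepsilon J,$$
where $D(\theta)=\sum_a\delta_ae^{\mathrm ia\theta}$.

Write $1-re^{\mathrm i\theta}=\rho e^{\mathrm i\chi}$ with $|\chi|<\pi/2$. Then $\rho\ge\rho\cos\chi\ge1/J$. By (2.11), the real part of the integrand is at least
$$\tfrac12\rho^{-\beta}\sin\big(\beta(\tfrac\pi2-|\chi|)\big)\|D\|^2\ge\frac{\cos\chi}{m\rho^\beta}\|D\|^2\ge\frac{\|D\|^2}{mJ^\gamma\rho^2}.$$
By Parseval's identity, the vectors $v_k=\sum_{a\le k}r^{k-a}\delta_a$ satisfy $\sum_{k\ge0}\|v_k\|^2\le m\varepsilon J^{1+\gamma}$. With $t_k=\min\{1,(2-k/J)_+\}$ we have
$$\sum_a\delta_a=\sum_{k<2J}(t_k-rt_{k+1})v_k,\qquad0\le t_k-rt_{k+1}\le2/J.$$
The Cauchy–Schwarz inequality completes the proof. $\square$

## 3 Iterative algorithms

We add the computation of (1.2) to Algorithm 3.3 of [1].

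**Algorithm 3.1** Choose $x^1\in H$ and $(\lambda_n)\subset(0,1)$. For $n\ge1$ compute (1.1) with
$$C_n^i=\{x:c_i(y_{i-1}^n)+\langle\xi_n^i,x-y_{i-1}^n\rangle\le0\},\qquad\xi_n^i\in\partial c_i(y_{i-1}^n).$$
Record $p_1^n,\dots,p_m^n$ from (1.2), and put $p_{m+1}^n=x^{n+1}-u$.

Each iteration is a sweep $(x^n,p^n,y^n)$ with parameter $h_n$.

**Theorem 3.2** *Assume (1.3) and (1.4).*

(i) *If $K=\emptyset$, then $(p^n)$ is unbounded.*

(ii) *If $K\ne\emptyset$ and $\omega_n\to0$, then $\|x^n-x^*\|=o(\sqrt{\lambda_n})$.*

(iii) *If $K\ne\emptyset$ and $\omega_n|\log\lambda_n|^{2-2/m}\to0$, then $(p^n)$ converges strongly to the solution $\bar p$ of (2.3).*

*Proof* There is $\beta\in(0,2)$ such that, for large $n$,
$$0\le1/h_{n+1}-1/h_n\le\beta,\qquad h_n\ge1/(2n). \tag{3.1}$$
Lemma 2.1 gives $x^n\to0$. Also $\|y_i^n\|\le\|x^n\|$ for $i\le m$.

First, suppose that $(p^n)$ is bounded. For each $N$ choose $N'$ with $\sum_{N\le n<N'}h_n\ge1$, and let $\tilde p^N$ be the mean of $p^N,\dots,p^{N'-1}$ with weights $h_n$. Then $\|S\tilde p^N\|\le\|x^N-x^{N'}\|\to0$ and $\tilde p^N_{m+1}\to-u$. For $z\in C^i$, (2.4) gives $\langle p_i^n,z\rangle\le\langle p_i^n,y_i^n\rangle\to0$. Thus a weak cluster point of $(\tilde p^N)$ lies in $K$. This proves (i).

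Second, we prove (ii). Fix $t>0$, and put $v=x_t/t$ and $d=p^n-\bar p$. For $h=h_n\le t$, the vector $w=(h/t)y_t$ satisfies $w_i\in C^i$ for $i\le m$, and
$$w_{m+1}=hv,\qquad S^*(x^n-hv)-hLd=y^n-w+hL(\bar p-p_t).$$
By (2.4),
$$\langle d,y^n-w\rangle\ge-\sum_{i\le m}\langle\bar p_i,y_i^n\rangle-h\varepsilon_t+\langle x^{n+1},x^{n+1}-hv\rangle.$$
Use (2.2), then (2.5) with $\bar p\in\partial\varphi(0)$, and then Young's inequality. For large $n$ we obtain
$$\|x^{n+1}-hv\|^2+2h\langle x^{n+1},x^{n+1}-hv\rangle\le\|x^n-hv\|^2+h^2(a_t+12\omega_n\|\bar p\|^2),$$
where $a_t=2\varepsilon_t+4\|L(\bar p-p_t)\|^2$. Since $x^n\to0$ and $h_n-h_{n+1}=O(h_n^2)$, the left side equals $(1+2h_n)\|x^{n+1}-h_{n+1}v\|^2+o(h_n^2)$. By (3.1), the numbers $\theta_n=\|x^n-h_nv\|^2/h_n$ therefore satisfy
$$\big(1+(1-\beta/2)h_n\big)\theta_{n+1}\le\theta_n+(a_t+o(1))h_n.$$
As $\sum h_n=\infty$, it follows that
$$\limsup\|x^n\|^2/h_n=\limsup\theta_n\le a_t/(1-\beta/2).$$
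Letting $t\to0$ and using Lemma 2.3 proves (ii).

Finally, we prove (iii). In the manner of Campanato's method in regularity theory, we compare the algorithm with exact iterations on shorter and shorter intervals approaching a given time $N$.

*Step 1: the comparison sweeps.* Fix an integer $R\ge4A$ and a small $\varepsilon\in(0,1/8]$. Implied constants below depend only on $m$, $R$ and $M=\|\bar p\|+1$. For large $N$ put $h=h_N$, and let $J$ be the largest integer with $R^Jh\le\varepsilon$. Define
$$k_j=R^{J-j}\quad(0\le j\le J),\qquad n_J=N,\qquad n_j=n_{j+1}-k_j\quad(j<J).$$
Then $N-n_0\le1/(4h)\le N/2$. On $[n_0,N]$, (3.1) gives $h\le h_n\le2h$ and $|h_{n+1}-h_n|\le8h^2$. Let $\omega$ be the largest of $J^{-2},\omega_{n_0},\dots,\omega_N$. Our hypothesis and $\gamma<2$ imply
$$\omega J^\gamma\to0\qquad(N\to\infty). \tag{3.2}$$

Let $(z_0,q_0,w_0)$ be the stationary sweep with parameter $h_{n_0}$. For $j<J$, start the exact iteration from $x^{n_j}$ at time $n_j$, using the parameters $h_n$. Let $(z_{j+1},q_{j+1},w_{j+1})$ be its sweep at time $n_{j+1}$. These subscripts number sweeps, not entries. Put
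$$\mathcal E_j=\frac{\|x^{n_j}-z_j\|^2}{k_jh^2}+k_j\|Sq_j\|^2+(k_jh)^2\|q_j\|^2.$$
By (ii) and Lemma 2.3, $q_0\to\bar p$ and $\mathcal E_0\lesssim\varepsilon^2$ for large $N$.

Let $l$ be the first index for which $\mathcal E_l>1$ or $\|q_l\|>M$, and put $l=J$ if there is none. For $j<l$, Lemma 2.4 gives
$$\|q_{j+1}-q_j\|^2+k_j\|Sq_{j+1}\|^2+\frac{\|z_{j+1}-z_j\|^2}{k_jh^2}\le A\mathcal E_j. \tag{3.3}$$
It also shows that the vectors $q$ along this exact iteration have mean square $\lesssim1$. Summing (2.6) therefore gives $\|x^{n_{j+1}}-z_{j+1}\|^2\lesssim\omega k_jh^2$. Hence
$$\mathcal E_{j+1}\le\tfrac14\mathcal E_j+O(\omega+\varepsilon^216^{-j}),$$
and so
$$\mathcal E_j\lesssim\omega+\varepsilon^24^{-j}\qquad(j\le l). \tag{3.4}$$
With $j_0=\min\{l,\lceil\log_2J\rceil\}$, the triangle inequality yields
$$\|q_{j_0}-q_0\|\lesssim\varepsilon+\sqrt\omega\log J. \tag{3.5}$$

*Step 2: the remaining increments.* Suppose that $j_0<l$, and put $\delta_j=q_{j+1}-q_j$. For $j_0\le j\le l$ we have $k_jh\le4^{-j}\le\omega$ and $\mathcal E_j\lesssim\omega$. Thus $\|Sq_j\|\lesssim\sqrt{\omega/k_j}$. For $j_0\le j<l$, we also have
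$$\|\delta_j\|\lesssim\sqrt\omega,\qquad\|z_{j+1}-z_j\|\lesssim h\sqrt{k_j\omega},$$
$$w_{j+1}-w_j=S^*(z_{j+1}-z_j)-hL\delta_j+O(h\omega). \tag{3.6}$$
The last relation uses $|h_{n_j}-h|\lesssim k_jh^2$.

Let $j_0\le j<j'\le l$. The subgradient inequalities for $\varphi$ give
$$\sum_{b=j}^{j'-1}\langle q_{b+1}-q_j,w_{b+1}-w_b\rangle\ge\varphi(w_{j'})-\varphi(w_j)-\langle q_j,w_{j'}-w_j\rangle\ge0.$$
Since $k_j\ge k_b=Rk_{b+1}$, we have $|\langle Sq_{b+1}-Sq_j,z_{b+1}-z_b\rangle|\lesssim h\omega$. Inserting (3.6), we obtain
$$\sum_{j\le a\le b<j'}\langle\delta_a,L\delta_b\rangle\lesssim\omega(j'-j). \tag{3.7}$$

The last entry of $\delta_j$ equals that of $w_{j+1}-w_j$. By (3.6) and $k_jh\le1$, this entry is $O(\sqrt{\omega/k_j})$. The same bound holds for $S\delta_j$. Hence $\sum_{j_0\le j<l}d(\delta_j,Z)\lesssim\sqrt\omega$. Consequently (3.7) remains valid when every $\delta_j$ is replaced by $P_Z\delta_j$. Lemma 2.5 now gives
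$$\|q_l-q_{j_0}\|\lesssim\sqrt{\omega J^\gamma}. \tag{3.8}$$
This is trivially true if $j_0=l$.

*Step 3: conclusion.* By (3.2), (3.4), (3.5) and (3.8),
$$\mathcal E_l\lesssim\varepsilon^2+o(1),\qquad\|q_l-\bar p\|\lesssim\varepsilon+o(1).$$
For small $\varepsilon$ and large $N$, neither stopping condition holds at $l$, so $l=J$. Since $k_J=1$, (2.6) gives $\|p^N-q_J\|^2\le4\mathcal E_J+48\omega M^2$. Thus $\limsup_N\|p^N-\bar p\|\lesssim\varepsilon$, and (iii) follows. $\square$

The accuracy condition can be checked from the functions alone.

**Corollary 3.3** *Assume (1.4), and suppose that each $c_i$ satisfies one of the following conditions:*

(a) *$c_i=d(\cdot,C^i)$, so that the $i$th projection is exact;*

(b) *$c_i(x^*)<0$;*

(c) *$c_i(x^*+z)=\langle g_i,z\rangle+o\big(\|z\|\,|\log\|z\||^{-\gamma}\big)$ as $z\to0$, for some $g_i\ne0$.*

*Then $(p^n)$ converges strongly if and only if $K\ne\emptyset$, and in that case its limit is $\bar p$.*

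*Proof* In cases (a) and (b), the $i$th inequality in (1.3) eventually holds with $\omega_n=0$. In case (c), let $\kappa(r)$ be the supremum of $\|\xi-g_i\|$ over $\xi\in\partial c_i(z)$ and $\|z\|\le r$. The subgradient inequality between $z$ and $z+re$, with $\|e\|=1$, shows that $\kappa(r)=o(|\log r|^{-\gamma})$.

Let $r$ be so small that $\omega=8\kappa(r)/\|g_i\|\le1$. Take $\|y\|\le r$ with $c_i(y)>0$, and $\xi\in\partial c_i(y)$. The half-space step has length $t=c_i(y)/\|\xi\|$. Put $z=y-(1+\omega)t\xi/\|\xi\|$. The half-space contains $0$, so $\|z\|\le r$. For $\xi'\in\partial c_i(z)$,
$$c_i(z)\le c_i(y)+\langle\xi',z-y\rangle\le t\big(4\kappa(r)-\omega\|\xi\|\big)\le0.$$
Thus (1.3) holds with $\omega_n=o(|\log\|x^n\||^{-\gamma})$. If $K\ne\emptyset$, Lemma 2.1 and Theorem 3.2(ii) give $\|x^n\|\le\sqrt{\lambda_n}$ eventually, so (iii) applies. The converse follows from (i). $\square$

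In particular, the corollary covers Algorithm 3.5 of [1], and all differentiable constraints with Hölder continuous gradients under Slater's condition.

## 4 A counterexample at the critical accuracy

**Theorem 4.1** *Let $m\ge2$ and $\lambda_n=1/(n+1)$. In $H=\ell^2$ there are functions $c_1,\dots,c_m$ as in Section 1, a point $u$ with $K\ne\emptyset$, and a run of Algorithm 3.1 such that (1.3) holds with*
$$\omega_n=O\big((\log n)^{-(2-2/m)}\big),$$
*but $\|p_2^n\|$ does not converge.*

*Proof* We build the run from infinitely many short bursts. As in [7], each burst accumulates small effects over logarithmically many time scales.

*Step 1: two curves.* Let $\nu_\alpha$ be the Gamma law with $\int e^{\mathrm ix\theta}d\nu_\alpha(\theta)=(1-\mathrm ix)^{-\alpha}$. Regard the complex spaces $F=L^2(\nu_{2/m})$ and $V=L^2(\nu_2)$ as real Hilbert spaces. Put
$$\zeta=e^{2\pi\mathrm i/m},\qquad\eta(\tau)=\int_0^\tau e^{-\mathrm ia\theta}\,da\in F,\qquad v(\tau)=e^{-\mathrm i\tau\theta}\in V.$$
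Integration over $\theta\le1/\tau$ shows that
$$\|\eta(\tau)\|^2\gtrsim\tau^\gamma\qquad(\tau\ge1). \tag{4.1}$$
We have $\langle(1-\bar\zeta)\eta'(a),\eta'(b)\rangle=g(b-a)$, where
$$g(x)=2\sin(\pi/m)\,(1+x^2)^{-1/m}\sin\Big(\frac2m\Big(\frac\pi2-\arctan x\Big)\Big).$$
Here $0\le g\le2$, and $g$ is integrable on $(0,\infty)$. For real $\tau$ define
$$\phi(\tau)=\int_0^\tau\int_b^\infty g(x)\,dx\,db.$$
For $\tau\ge0$ we have $0\le\phi(\tau)\lesssim\tau$ and $|\phi(-\tau)|\lesssim\tau+\tau^2$. Also, $\langle v(a),v(b)\rangle=\Lambda(a-b)$ with $\Lambda(x)=(1-x^2)/(1+x^2)^2$.

For $0\le r<T$ put
$$\tau_r=\tfrac12\log\frac T{T-r},\qquad\sigma(r)=\sqrt m\,\big(\sqrt{T-r}\,v(\tau_r)-\sqrt T\,v(0)\big).$$
With $x=\tau_r-\tau_s$, direct calculation gives
$$\phi(\tau_r)-\phi(\tau_s)+\langle(\bar\zeta-1)\eta(\tau_r),\eta(\tau_s)-\eta(\tau_r)\rangle=-\phi(-x), \tag{4.2}$$
$$-\tfrac1m\langle\sigma'(r),\sigma(s)-\sigma(r)\rangle=-\tfrac12e^x\big(\Lambda'(x)-\Lambda(x)\big)-\tfrac12. \tag{4.3}$$
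The function $\Lambda'-\Lambda$ is bounded and is asymptotic to $x^{-2}$ at $+\infty$. Hence the sum of (4.2) and (4.3) is bounded above by a constant $A_0=A_0(m)\ge0$.

*Step 2: the form of the functions.* Let $H=\mathbb R^m\oplus H_1\oplus H_2\oplus\cdots$. Each $H_k$ is a copy of $F\oplus V\oplus U_1\oplus\dots\oplus U_m$, where $U_i$ has an orthonormal basis $(f_{i,r})_{r\ge0}$. Thus $H$ is isometric to $\ell^2$. Denote the basis vectors and coordinates of $\mathbb R^m$ by $e_i$ and $t_i$. Take $u=\sum e_i$ and $x^1=0$.

Given families $\mathcal L_i$ of affine functions that are negative at $0$ and have gradients of norm at most $2$, put
$$C^i=\{t_i\le0\}\cap\bigcap_{\ell\in\mathcal L_i}\{\ell\le0\},\qquad d_i=d(\cdot,C^i),\qquad c_i=\max\Big\{d_i+d_i^2,\ \sup_{\ell\in\mathcal L_i}\ell\Big\}. \tag{4.4}$$
These functions satisfy the assumptions of Section 1 and have level sets $C^i$. Moreover, $P_Cu=0$, and $(e_1,\dots,e_m)$ is a multiplier.

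We start with empty families and add finitely many functions at each stage. Before stage $k$, the functions and the part of the run already fixed involve only $\mathbb R^m,H_1,\dots,H_{k-1}$. Continue that run with arbitrary subgradients. By Lemma 2.1, it eventually stays in a ball about $0$ on which all existing affine functions are negative. On this ball $c_i=t_i^++(t_i^+)^2$.

Note that $h_n=1/n$ and $(n+1)x^{n+1}=ny_m^n+u$. Write $a_n=t_i(x^n)$. Inside the ball, $na_n$ increases by $1$ per iteration while $a_n\le0$. From then on, $1\le(n+1)a_{n+1}\le1+a_n\cdot na_n$. Since $a_n\to0$, we conclude that
$$n\,t_i(x^n)\to1. \tag{4.5}$$

*Step 3: prescribing a burst.* We interrupt the run at time $N=T^2$, where $T$ is a large integer. Asymptotic notation in Steps 3 and 4 refers to $T\to\infty$ and is uniform in $r$ and $s$. Put
$$r_*=\lfloor T-\sqrt T\rfloor,\quad\varepsilon=(\log T)^{-\gamma},\quad\rho=10(A_0+2)\varepsilon,\quad\kappa=\sqrt{0.9\rho},\quad b=\sqrt{1+1.5\rho}.$$
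The symbols $F,V,U_i$ now refer to the copies in $H_k$. Write $Y_i^r=(N+r)y_i^{N+r}$, so that $Y_0^{r+1}=Y_m^r+u$.

At time $N$ we project successively onto the half-spaces $\{\ell_{i,0}\le0\}$, where
$$\ell_{i,0}(z)=(1+2a)t_i(z)-a^2-\sqrt\rho\,\langle f_{i,0},z\rangle,\qquad a=t_i(x^N).$$
By (4.5), $\|p_i^N\|=1+o(1)$ and $t_i(Y_i^0)=\rho+o(\varepsilon)$. The $U_i$-component of $Y_i^0$ is $(1+o(1))\sqrt\rho\,f_{i,0}$.

For $1\le r\le r_*$, obtain $Y_i^r$ from $Y_{i-1}^r$ by resetting four components:

| Component | New value |
|---|---|
| $t_i$ | $\rho-\varepsilon\phi(\tau_r)$ |
| $F$ | $\sqrt\varepsilon\,\zeta^i\eta(\tau_r)$ |
| $V$ | $\sqrt\varepsilon\,\sigma(r-1+i/m)$ |
| $U_i$ | $\kappa f_{i,r}$ |

Fix $i$. The resulting step has the form
$$P^r:=Y_{i-1}^r-Y_i^r=\pi^r+\kappa_rf_{i,r-1}-\kappa f_{i,r},$$
where $\kappa\le\kappa_r=O(\sqrt\varepsilon)$ and $\pi^r\in\mathbb Re_i\oplus F\oplus V$. On $[0,r_*]$ we have
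$$\tau_r=O(\log T),\quad\|\sigma\|=O(T^{1/2}),\quad\|\sigma'\|=O(T^{-1/4}),\quad\|\sigma''\|=O(T^{-3/4}).$$
The three components of $\pi^r$ are therefore
$$\mu_r=1+o(\varepsilon),\qquad\sqrt\varepsilon\,\zeta^i(\bar\zeta-1)\eta(\tau_r)+O(T^{-1/2}),\qquad-\frac{\sqrt\varepsilon}m\sigma'(r)+O(T^{-3/4}). \tag{4.6}$$
Add to $\mathcal L_i$ the function $\ell_{i,0}$ and the functions
$$\ell_{i,r}(z)=\frac b{\|P^r\|}\langle P^r,z-y_i^{N+r}\rangle,\qquad1\le r\le r_*.$$
Their gradients have norm at most $1+\rho$. The projection of $y_{i-1}^{N+r}$ onto $\{\ell_{i,r}\le0\}$ is $y_i^{N+r}$.

*Step 4: the burst is a run of Algorithm 3.1.* For $s\ge1$ put $Q^s=Y_i^s-\rho e_i-\kappa f_{i,s}$, and put $Q^0=0$. Since $\gamma\ge1$, we have $\varepsilon\phi(\tau_s)=O(1)$. By (4.2), (4.3) and (4.6),
$$\langle P^r,Q^s-Y_i^r\rangle\le A_0\varepsilon+\kappa^2-\rho+o(\varepsilon)=-2\varepsilon+o(\varepsilon).$$
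Also, $\langle P^r,Y_i^r\rangle=O(T^{1/4})$ and $|s-r|/N\le1/T$. It follows that
$$\ell_{i,r}\Big(\frac{Q^s}{N+s}\Big)\le-N^{-3}\qquad(1\le r\le r_*,\ 0\le s\le r_*). \tag{4.7}$$
The same bound holds for $r=0$, because $t_i(Q^s)\le0$ and $Q^s$ has no $U_i$-component. For large $T$, all burst points and all points $Q^s/(N+s)$ lie in the ball of Step 2. Thus $Q^s/(N+s)$ belongs to the new set $C^i$.

We first check that the earlier steps remain valid. Suppose that $z$ has no component in $F$, $V$ or $U_i$. Then $\ell_{i,0}(z)\le t_i^++(t_i^+)^2$. For $r\ge1$ we have $\ell_{i,r}(z)\le t_i^+$, because $\ell_{i,r}(0)<0$ and
$$b^2\mu_r^2\le\mu_r^2+1.8\rho\le\|P^r\|^2.$$
These bounds also apply to the projection of $z$ onto the old set $C^i$, which therefore lies in the new set. So the new $c_i$ equals the old one at $z$, and it dominates the old one everywhere. Every earlier subgradient remains a subgradient. Moreover, $\ell_{i,0}$ attains the maximum in (4.4) at $y_{i-1}^N$.

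It remains to show that $\ell_{i,s}$ attains this maximum at $y=y_{i-1}^n$, where $n=N+s$ and $s\ge1$. Its value there is $b\|P^s\|/n$, and the old affine functions are negative there. We have
$$Y_{i-1}^s-Q^s=\pi^s+\rho e_i+\kappa_sf_{i,s-1}.$$
Consequently,
$$n^2d_i(y)^2\le\|P^s\|^2+2\rho-\kappa^2+o(\varepsilon)\le(1+1.2\rho)\|P^s\|^2.$$
In particular $d_i(y)=o(\varepsilon)$. Since $\langle f_{i,0},y\rangle\ge0$, we obtain
$$\ell_{i,0}(y)\le d_i(y)+d_i(y)^2\le\ell_{i,s}(y).$$
For $r\ge1$ with $r\ne s$,
$$\langle P^r,Y_{i-1}^s-Q^s\rangle\le\langle\pi^r,\pi^s\rangle+\mu_r\rho\le\|\pi^r\|\|\pi^s\|+2\kappa^2\le\|P^r\|\|P^s\|.$$
With (4.7), this gives $\ell_{i,r}(y)\le\ell_{i,s}(y)$. Hence $\nabla\ell_{i,s}\in\partial c_i(y)$, and this subgradient produces the prescribed step.

*Step 5: conclusion.* Carry out all stages and define $c_i$ by (4.4) with the complete families. The argument that preserved the earlier steps applies to all later stages at once. We therefore have one infinite run for these functions.

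In each burst, $\|p_2^N\|=1+o(1)$. Since $\tau_{r_*}\sim\frac14\log T$, relations (4.1) and (4.6) give $\|p_2^{N+r_*}\|^2\ge1+c-o(1)$ with $c=c(m)>0$. Choosing $T$ large enough at each stage makes $\|p_2^n\|$ divergent.

By (4.7), the functions added at time $N$ are negative when $\|z\|<N^{-3}/2$. Their gradients have norm at most $1+O((\log N)^{-\gamma})$. So, for small $r$, the function $c_i$ has Lipschitz constant at most $1+O(|\log r|^{-\gamma})$ on the ball of radius $r$. A nonzero half-space step has length $c_i(y)/\|\xi\|\ge d_i(y)/\|\xi\|$. Thus (1.3) holds with $\omega_n=O(|\log\|x^n\||^{-\gamma})$.

By Lemma 2.1, $\omega_n\to0$. Theorem 3.2(ii) then gives $\|x^n\|\le n^{-1/2}$ eventually, and hence $\omega_n=O((\log n)^{-\gamma})$. $\square$

The example is infinite-dimensional and nonsmooth, and it uses the freedom to choose subgradients. We do not claim that the exponent $2-2/m$ is optimal in a fixed finite dimension, or in condition (c) of Corollary 3.3.
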